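# An Elementary Proof of the Existence of a Consistent Root for Robust Mixture Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, Yao, and Boyer (2012) showed that their robust estimating equations for a normal mixture of regressions with known scale have a consistent root. Their main conditions are a continuous score function with mean zero, local uniform convergence of the equations, and a definite derivative of the limit at the true parameter. Their proof rests on Brouwer's fixed point theorem, as do the other proofs known to us in this generality. In this article, we give a short proof whose only deterministic tools are those of calculus. A polynomial identity shows that a truncated Newton map has a fixed point for every sample. One inequality then shows that this point is consistent and, with probability tending to one, solves the equations. The derivative need only be nonsingular. Asymptotic normality follows under the original additional moment and smoothness conditions.

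**Key words:** Change of variables; Consistency; Estimating equations; Mixture regression models; Robust regression.

## 1 Introduction

A mixture of linear regressions describes data from $m$ unobserved groups, each with its own regression coefficients. With normal errors and a common scale $\sigma$, the response has conditional density

$$f(y\mid \mathbf x)=\sum_{j=1}^m\pi_j\,\phi(y;\mathbf x^T\beta_j,\sigma^2),\qquad \mathbf x\in\mathbb R^p, \tag{1.1}$$

where $\phi(\cdot\,;\mu,\sigma^2)$ denotes the $N(\mu,\sigma^2)$ density. To limit the effect of outliers, Bai, Yao, and Boyer (2012) put a robust score function $\psi$ into the M step of the EM algorithm. Their main result, Theorem 2.1, gives a consistent root of the resulting equations under regularity conditions. The difficulty is that $\psi$ is only assumed continuous, and the equations need not be the gradient of any criterion.

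There are two standard approaches to such results. The first shows that a Newton map is a contraction. See, for example, Yuan and Jennrich (1998), Jacod and Sørensen (2018), and Kuchibhotla (2018). These results require a differentiable estimating function, so they do not cover every continuous $\psi$.

The second approach goes back to Aitchison and Silvey (1958) and invokes Brouwer's theorem. It is followed by van der Vaart (1998, Theorem 5.42) and by Bai et al. (2012). Its versions closest to this article are Han (2024, Theorem 7.4) and Teplitsky and Zimmerman (2026, Theorem 1), and the latter contains an error bound of the same form as ours. Halkin (1974) had already used Brouwer's theorem to solve equations that are differentiable at a single point. In all of these arguments, the existence step is left to the quoted theorem.

In this article, we prove the whole result directly, including that step. We multiply the Newton map by a cutoff function, so that it has compact support in the whole space. This removes the boundary from the problem, which shortens both the analytic and the statistical part of the proof.

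Several ideas are borrowed. Extending a Jacobian identity from small $t$ to $t=1$, because it is polynomial in $t$, is the device of Milnor (1978) and Rogers (1980); see also Krylov (2025). Lax (1999) deduced surjectivity from a change of variables identity for maps that equal the identity far from the origin. Our polynomial weight is the kernel of Landau (1908), and removing a truncation by an a priori bound is in the spirit of Schaefer (1955). Our contribution is to combine these ideas into a short complete proof.

Section 2 gives the construction and the theorems, Section 3 compares the proof with earlier ones, and Section 4 discusses its scope. The conditions and all proofs are in the Appendix.

## 2 Roots of the Robust Estimating Equations

### 2.1 The existing estimating equations

As in the theorems of Bai et al. (2012), $\sigma$ is held at its true value. The free parameter is

$$\theta=(\beta_1^T,\ldots,\beta_m^T,\pi_1,\ldots,\pi_{m-1})^T\in\Omega\subset\mathbb R^d,\qquad d=mp+m-1,$$

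with $\pi_m=1-\sum_{j<m}\pi_j$. Its true value, under a fixed labeling, is $\theta_0$. For $\mathbf z=(\mathbf x^T,y)^T$, put

$$p_j=p_j(\mathbf z,\theta)=\frac{\pi_j\phi(y;\mathbf x^T\beta_j,\sigma^2)}{\sum_{l=1}^m\pi_l\phi(y;\mathbf x^T\beta_l,\sigma^2)},\qquad r_j=\frac{y-\mathbf x^T\beta_j}{\sigma},$$

and

$$\Psi(\mathbf z,\theta)=\big(p_1\psi(r_1)\mathbf x^T,\ldots,p_m\psi(r_m)\mathbf x^T,\ p_1-\pi_1,\ldots,p_{m-1}-\pi_{m-1}\big)^T.$$

The estimating equation is $S_n(\theta)=0$, and we write

$$S_n(\theta)=\frac1n\sum_{i=1}^n\Psi(Z_i,\theta),\qquad S(\theta)=\mathrm E\,\Psi(Z,\theta),\qquad A=\frac{\partial S(\theta_0)}{\partial\theta^T}.$$

All expectations are taken under $\theta_0$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the corresponding operator norm.

### 2.2 A truncated Newton map

Assume conditions (A1)–(A5) of the Appendix. With $U$ the neighborhood in (A5), we have

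$$\Delta_n:=\|A^{-1}\|\sup_{\theta\in U}\|S_n(\theta)-S(\theta)\|\xrightarrow{p}0. \tag{2.1}$$

By the definition of the derivative, we can fix $\delta>0$ such that $\|u\|\le2\delta$ implies $\theta_0+u\in U$ and

$$\big\|u-A^{-1}\{S(\theta_0+u)-S(\theta_0)\}\big\|\le\|u\|/2. \tag{2.2}$$

Take a continuous $\chi:\mathbb R^d\to[0,1]$ that equals 1 for $\|u\|\le\delta$ and 0 for $\|u\|\ge2\delta$. Define

$$g_n(u)=\chi(u)\{u-A^{-1}S_n(\theta_0+u)\}, \tag{2.3}$$

with $g_n(u)=0$ for $\|u\|>2\delta$. Our sequence will be $\hat\theta_n=\theta_0+u_n$, where $u_n$ is a fixed point of $g_n$. The next lemma supplies one for every sample.

**Lemma 2.1.** *Every continuous map $g:\mathbb R^d\to\mathbb R^d$ with compact support has a fixed point.*

This is a known equivalent form of Brouwer's theorem. Since it carries the difficulty of the problem, we prove it in the Appendix.

### 2.3 Asymptotic results

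**Theorem 2.1.** *Suppose that the normal model (1.1) holds with known $\sigma$, and assume (A1)–(A5). Then there are random vectors $\hat\theta_n$ such that*

a) $P\{S_n(\hat\theta_n)=0\}\to1$;

b) $\hat\theta_n\xrightarrow{p}\theta_0$.

*More precisely, $\|\hat\theta_n-\theta_0\|\le2\Delta_n$ for every sample, and $S_n(\hat\theta_n)=0$ whenever $2\Delta_n\le\delta$.*

For completeness, we also prove the companion result of Bai et al. (2012). That proof is the classical Taylor argument, and we claim no novelty for it.

**Theorem 2.2.** *In the setting of Theorem 2.1, assume also (A6) and (A7), and let $B=\mathrm E\{\Psi(Z,\theta_0)\Psi(Z,\theta_0)^T\}$. Then every sequence with properties a) and b) satisfies*

$$\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N\big(0,\ A^{-1}B(A^{-1})^T\big).$$

Bai et al. (2012) write the covariance as $A^{-1}BA^{-1}$, which is the same matrix when $A$ is symmetric. They define $A$ as the expected derivative of $\Psi$, and the proof shows that the two definitions agree.

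## 3 Comparison with Existing Proofs

The earlier arguments that cover continuous $\psi$ consist of a reduction to Brouwer's theorem and, by citation, a proof of that theorem. We compare the two parts in turn.

1. **The reduction.** Bai et al. (2012) construct a root nearest to $\theta_0$, treating separately the samples that have no root. For each small radius, they establish a sign condition on the sphere and obtain a contradiction from a fixed point of the normalized map $S_n/\|S_n\|$. Teplitsky and Zimmerman (2026) also use a sign condition and a normalized map. Here the single inequality (A.2) replaces these steps and gives both conclusions.

2. **The direct Newton argument.** The shortest earlier reduction that we know applies Brouwer's theorem to the untruncated Newton map, on the event that this map sends a ball into itself. Our reduction is a small variation of it, which needs no invariant ball and no separate definition on exceptional samples. The main gain over that argument is in the existence step, which becomes short enough to prove in full.

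3. **The existence step.** The Milnor–Rogers route to Brouwer's theorem smooths the map while keeping its range in the ball, and builds a smooth retraction onto the sphere. It then shows by a connectedness argument that small deformations of the identity cover the ball, and finally compares volumes. Lax's route needs the divergence identity for the cofactors of a Jacobian matrix. Our proof needs no retraction, covering argument, or cofactor identity. On the whole space, the contraction principle gives injectivity and surjectivity together, and the polynomial weight detects the fixed point directly.

The deterministic tools that remain are smoothing by convolution, the contraction principle, and the change of variables formula for a diffeomorphism.

## 4 Discussion

The proof does not use the identifiability condition of Bai et al. (2012), and it uses nonsingularity of $A$ in place of definiteness. Because the bound in Theorem 2.1 holds sample by sample, almost sure convergence in (A5) gives a strongly consistent sequence that almost surely solves the equations for all large $n$.

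The limitations of the original theorem remain. The construction depends on $\theta_0$, so it does not say which root to choose in practice or which root the EM-type algorithm finds. Estimation of $\sigma$ is not treated.

## Appendix

The conditions are numbered as in Bai et al. (2012). We retain only the parts that are used.

**Technical Conditions:**

**A1** The observations $Z_i=(\mathbf x_i^T,Y_i)^T$ are independent copies of $Z$.

**A2** The point $\theta_0$ is interior to $\Omega$; in particular, all true mixing proportions are positive.

**A3** $\int\psi(t)\phi(t;0,1)\,dt=0$.

**A4** The function $\psi$ is continuous. The mean $S$ exists near $\theta_0$ and is differentiable at $\theta_0$, with nonsingular derivative $A$.

**A5** For some neighborhood $U\subset\Omega$ of $\theta_0$, $\ \sup_{\theta\in U}\|S_n(\theta)-S(\theta)\|\xrightarrow{p}0$.

**A6** Both $\mathrm E\|\Psi(Z,\theta_0)\|^2$ and $\mathrm E\|\partial\Psi(Z,\theta_0)/\partial\theta^T\|$ are finite.

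**A7** On a fixed neighborhood of $\theta_0$, $\Psi(Z,\cdot)$ is twice differentiable, with second partial derivatives bounded in norm by an integrable $M(Z)$.

Conditions A4 and A5 are read as in the original proof: the expectation is under $\theta_0$, and the neighborhood is fixed. This is also how Bai et al. (2012) state A5 in words, although their accompanying display is written with shrinking balls.

**Proof of Lemma 2.1:** Suppose that $g$ has no fixed point. Since $g$ is continuous with compact support, $\inf_u\|u-g(u)\|>0$. Convolution with a smooth density of sufficiently small support changes $g$ uniformly by less than this infimum. We may therefore assume that $g$ is smooth, has no fixed point, and vanishes outside a closed ball $K$ centered at 0.

Choose $R$ larger than both $\|u\|^2$ and $\|u-g(u)\|^2$ for all $u\in K$. For each integer $k\ge1$,

$$Q_k(t)=\int_K\big(R-\|u-tg(u)\|^2\big)^k\det\{I-tg'(u)\}\,du$$

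is a polynomial in $t$.

Let $|t|\sup\|g'\|<1$. Then $u\mapsto u-tg(u)$ has positive Jacobian. It is a bijection of $\mathbb R^d$, because $u\mapsto v+tg(u)$ is a contraction for every $v$. It fixes each point outside $K$, and hence maps $K$ onto $K$. The substitution $v=u-tg(u)$ gives $Q_k(t)=Q_k(0)$.

A polynomial that is constant on an interval is constant. Thus

$$\int_K(R-\|u\|^2)^k\,du=Q_k(1)\le\Big(R-\min_{u\in K}\|u-g(u)\|^2\Big)^k\int_K|\det\{I-g'(u)\}|\,du. \tag{A.1}$$

Take $k$th roots and let $k\to\infty$. The left side tends to $\max_K(R-\|u\|^2)=R$. Therefore $R\le R-\min_K\|u-g(u)\|^2$, a contradiction. ∎

**Proof of Theorem 2.1:** We begin with the calculation of Bai et al. (2012) showing that $S(\theta_0)=0$. At $\theta_0$ we have $p_jf(y\mid\mathbf x)=\pi_j\phi(y;\mathbf x^T\beta_j,\sigma^2)$. Integrating over $y$ and using A3 gives

$$\mathrm E(p_j\mid\mathbf x)=\pi_j,\qquad \mathrm E\{p_j\psi(r_j)\mid\mathbf x\}=\pi_j\int\psi(t)\phi(t;0,1)\,dt=0.$$

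Hence $S(\theta_0)=0$.

The map $g_n$ in (2.3) is continuous with compact support, so it has a fixed point $u_n$ by Lemma 2.1. Necessarily $\|u_n\|\le 2\delta$. Put $\hat\theta_n=\theta_0+u_n$. By (2.1), (2.2), and $0\le\chi\le1$,

$$\|u_n\|=\|g_n(u_n)\|\le\|u_n\|/2+\Delta_n. \tag{A.2}$$

Thus $\|u_n\|\le2\Delta_n\xrightarrow{p}0$, which is b). If $2\Delta_n\le\delta$, then $\chi(u_n)=1$, and the equation $g_n(u_n)=u_n$ reduces to $S_n(\hat\theta_n)=0$. This gives a). ∎

*Measurability.* The proof applies to any choice of fixed point, and the lexicographically smallest one is measurable. To check this, let $D$ be a countable dense subset of $\{\|u\|\le2\delta\}$, and write $u^{(l)}$ for the $l$th coordinate. Put

$$h_l(u)=\|u-g_n(u)\|+\sum_{s<l}|u^{(s)}-u_n^{(s)}|.$$

By continuity and compactness,

$$u_n^{(l)}=\min\{u^{(l)}:h_l(u)=0\}=\lim_{k\to\infty}\ \inf_{u\in D}\{u^{(l)}+kh_l(u)\}.$$

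The right side is measurable by induction on $l$.

**Proof of Theorem 2.2:** Write $\dot\Psi(Z)=\partial\Psi(Z,\theta_0)/\partial\theta^T$. By A7 and Taylor's theorem, there is a constant $C$ such that, for all small $u$,

$$\|\Psi(Z,\theta_0+u)-\Psi(Z,\theta_0)-\dot\Psi(Z)u\|\le CM(Z)\|u\|^2. \tag{A.3}$$

Taking expectations shows that $\mathrm E\dot\Psi(Z)=A$.

Now let $u_n=\hat\theta_n-\theta_0$, and average (A.3) over the sample at $u=u_n$. By a) and b), with probability tending to one,

$$\|S_n(\theta_0)+Au_n\|\le\eta_n\|u_n\|,\qquad \eta_n=\Big\|\frac1n\sum_{i=1}^n\dot\Psi(Z_i)-A\Big\|+\frac{C\|u_n\|}{n}\sum_{i=1}^nM(Z_i). \tag{A.4}$$

The law of large numbers and b) give $\eta_n=o_p(1)$. The central limit theorem gives $\sqrt nS_n(\theta_0)\xrightarrow{d}N(0,B)$.

When $\|A^{-1}\|\eta_n\le1/2$, (A.4) implies $\|u_n\|\le2\|A^{-1}S_n(\theta_0)\|$. Hence $u_n=O_p(n^{-1/2})$. Applying (A.4) once more,

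$$\sqrt n\,u_n=-A^{-1}\sqrt n\,S_n(\theta_0)+o_p(1),$$

and Slutsky's theorem completes the proof. ∎

## References

Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. *Annals of Mathematical Statistics*, 29, 813-828.

Bai, X., Yao, W., and Boyer, J. E. (2012). Robust fitting of mixture regression models. *Computational Statistics and Data Analysis*, 56, 2347-2359.

Halkin, H. (1974). Implicit functions and optimization problems without continuous differentiability of the data. *SIAM Journal on Control*, 12, 229-236.

Han, F. (2024). An introduction to permutation processes (version 0.5). arXiv:2407.09664.

Jacod, J. and Sørensen, M. (2018). A review of asymptotic theory of estimating functions. *Statistical Inference for Stochastic Processes*, 21, 415-434.

Krylov, N. V. (2025). On a new proof of the key step in the proof of Brouwer's fixed point theorem. arXiv:2502.11311.

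Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

Landau, E. (1908). Über die Approximation einer stetigen Funktion durch eine ganze rationale Funktion. *Rendiconti del Circolo Matematico di Palermo*, 25, 337-345.

Lax, P. D. (1999). Change of variables in multiple integrals. *American Mathematical Monthly*, 106, 497-501.

Milnor, J. (1978). Analytic proofs of the "hairy ball theorem" and the Brouwer fixed point theorem. *American Mathematical Monthly*, 85, 521-524.

Rogers, C. A. (1980). A less strange version of Milnor's proof of Brouwer's fixed-point theorem. *American Mathematical Monthly*, 87, 525-527.

Schaefer, H. (1955). Über die Methode der a priori-Schranken. *Mathematische Annalen*, 129, 415-416.

Teplitsky, Y. and Zimmerman, R. (2026). An asymptotic framework for closed-form estimators from surrogate estimating equations. arXiv:2611.08746.

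van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

Yuan, K.-H. and Jennrich, R. I. (1998). Asymptotics of estimating equations under natural conditions. *Journal of Multivariate Analysis*, 65, 245-260.
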